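# Wasserstein Distributionally Robust Optimization with Repeated Sampling: Sharp Approximation by Robust Programs

Claude

*Autonomous unpublished manuscript*

Gao and Kleywegt showed that a worst-case expectation over a Wasserstein ball can be approximated by a robust program that perturbs finitely many data points. Their argument needs the objective to be linear in the distribution, which fails once the loss depends on $n\ge2$ independent draws. We determine the accuracy of the approximation in this case, up to a logarithmic factor, for arbitrary bounded losses and reference distributions. With $N$ data points, each having $K$ possible destinations, the worst-case error is of order $n^{3/2}\log K/\sqrt N$. If the radius of the ball may grow by a fixed factor, the robust program overshoots by only $n^{5/4}\log K/\sqrt N$, and we identify the whole transition between these rates. It follows that a statistical procedure that withstands perturbations of the distribution with $n$ observations can be made to withstand perturbations of the sample with $\tilde O(n^3\log^2K)$ observations. No method can do better in general, which closes the polynomial gap left by Blanc and Valiant. We also reduce the sample complexity of dense constraint satisfaction from $O(\epsilon^{-4})$ to the optimal $O(\epsilon^{-2})$.

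*Key words:* distributionally robust optimization; Wasserstein distance; robust programming; adaptive contamination

*MSC subject classification:* Primary: 90C15; secondary: 62G35, 68W20

## 1. Introduction

Many planning problems draw on one unknown distribution several times. A vehicle visits $n$ customers, a warehouse faces $n$ daily demands, and a statistical test reads $n$ observations. If the distribution is known only to lie in a Wasserstein ball around a reference $\nu$ on a metric space $(\Xi,d)$, the planner solves

$$\min_{x\in X}\ \sup\big\{\mathbb E_{\mu^{\otimes n}}[\Psi(x,\xi_1,\dots,\xi_n)]:\ W_p(\mu,\nu)\le\theta\big\}.\tag{1}$$

We fix $x$, omit it from the notation, scale $\Psi$ to take values in $[0,1]$, and write $V(\theta)$ for the inner supremum.

A natural finite surrogate draws $\zeta_1,\dots,\zeta_N$ independently from $\nu$ and solves the robust program

$$\hat V_N(\theta):=\sup\Big\{\frac1{N^n}\sum_{i_1,\dots,i_n}\Psi(\xi_{i_1},\dots,\xi_{i_n}):\ \frac1N\sum_{i=1}^Nd^p(\xi_i,\zeta_i)\le\theta^p\Big\}.\tag{2}$$

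The adversary in (1) commits before sampling, whereas the adversary in (2) sees the sample and can exploit its accidents. We ask how large $N$ must be for this advantage to disappear. Three lines of work bear on the question.

**Wasserstein ambiguity sets.** For $n=1$, the inner problem is linear in $\mu$ and has a one-dimensional dual (Gao and Kleywegt [9], Mohajerin Esfahani and Kuhn [18], Blanchet and Murthy [5]). For a finitely supported reference, Corollary 1 of [9] uses the structure of the worst-case distribution to approximate it by robust programs. Small supports are also exploited algorithmically by Chen et al. [8].

The routing problems in Section 4.6 of [9] have the form (1) with large $n$. There, as in Carlsson et al. [7] and Liu and Liu [14], the expected tour length is replaced by a concave asymptotic formula. In general, the objective of (1) is not concave in $\mu$. Kharitenko et al. [12] give convex relaxations that converge under additional conditions.

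**Adaptive and oblivious contamination.** In robust statistics, the adversaries of (1) and (2) are called oblivious and adaptive. Blanc et al. [3] asked whether they are equivalent, and Canonne et al. [6] separated them for Gaussian mean testing. The closest result to ours is due to Blanc and Valiant [4]. They proved that $N=O(n^4\log^2K/\epsilon^4)$ points give error $\epsilon$ when each point has at most $K$ destinations. Their lower bound is of order $n\log K$, up to logarithmic factors.

**Dense constraint satisfaction.** For fixed $n$ and $K$, the question contains the problem of estimating the optimum of a dense constraint satisfaction problem from a random set of variables (Goldreich et al. [10]). Alon et al. [2] showed that $\tilde O(\epsilon^{-4})$ variables suffice. The best general bound we know of is $O(\epsilon^{-4})$ (Rudelson and Vershynin [19], Mathieu and Schudy [16]).

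The following informal example suggests why the answer is cubic in $n$.

**Example 1.** Let $\nu$ be uniform on $\{1,\dots,n\}\times\{0,1\}$, and suppose that only the bit can be changed, at unit cost. Let $\Psi=1$ if no index appears with both bits, and $\Psi=0$ otherwise. Ensuring $\Psi=1$ costs $1/2$ in (1). In (2) it costs only $1/2-\Theta(\sqrt{n/N})$, since each index can keep its majority bit. A budget shortfall of order $1/n$ is visible in $n$ draws, so the two problems disagree until $N$ is of order $n^3$.

### 1.1. Main Contributions

- **Sharp Approximation Rate.** Theorems 1 and 2 determine the worst-case excess of the robust program within a factor $O(\log^4N)$. They do so simultaneously in $n$, $K$, $N$ and the allowed enlargement of the radius. For error $\epsilon$, the required size is $\tilde\Theta(n^3\log^2K/\epsilon^2)$ at equal radii and $\tilde\Theta(n^{5/2}\log^2K/\epsilon^2)$ after a fixed enlargement.

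- **Constructive Proof.** We convert a solution of (2) into a feasible distribution for (1). Data points are deleted in random order, and each is replaced by a worst-case distribution for the linearized objective. Thus $N$ applications of linear duality handle the nonconcave problem.

- **Optimal Cost of Adaptivity.** The cubic bound holds for every statistical procedure. It is necessary for a testing problem, whatever test is used (Corollary 2).

- **Further Consequences.** On $[0,1]^s$, Lipschitz losses admit the rate $N^{-1/2}$, up to logarithms, in every dimension (Corollary 1). For fixed $n$ and $K$ the logarithms disappear (Corollary 3).

Section 2 sets up the model. Section 3 proves the upper and lower bounds, Section 4 gives applications, and Section 5 concludes. Proofs of the lemmas are in the appendix.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$, $\mu(g)=\int g\,d\mu$ and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. The letter $C$ denotes a positive absolute constant that may change between occurrences. Tildes hide powers of the logarithm of the displayed quantity. Throughout, $K,N\ge2$.

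**Definition 1 (Perturbation model).** An instance consists of:

- a Borel probability $\nu$ on a Polish space $\Xi$, and the space $Z=\Xi\times[K]$ of points paired with *actions*;
- a Borel cost $c:Z\to[0,\infty]$ with $\min_yc(\zeta,y)=0$ for every $\zeta$, and a budget $b>0$;
- a Borel loss $\Psi:Z^n\to[0,1]$.

Let $F(\mu)=\int\Psi\,d\mu^{\otimes n}$. Let $\Pi$ be the set of probabilities on $Z$ with first marginal $\nu$, and let $\Pi(b)=\{\pi\in\Pi:\pi(c)\le b\}$. For independent $\zeta_i\sim\nu$, define

$$v(b):=\sup_{\pi\in\Pi(b)}F(\pi),\qquad \hat v_N(b):=\max_{y\in[K]^N}\Big\{F\Big(\frac1N\sum_{i}\delta_{(\zeta_i,y_i)}\Big):\frac1N\sum_ic(\zeta_i,y_i)\le b\Big\},$$

and set $v_N(b):=\mathbb E\,\hat v_N(b)$.

On a finite metric space, taking actions to be destinations, $c=d^p$ and $b=\theta^p$ recovers (1) and (2). Costs in $\{0,\infty\}$ cover the case $p=\infty$.

Symmetrizing $\Psi$ leaves $F$ unchanged, so we assume that $\Psi$ is symmetric. For $z\in Z$ and $W\in Z^{2n-1}$, put

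$$f(z,W):=\operatorname*{avg}_{|I|=n-1}\Psi(z,W_I)-\operatorname*{avg}_{|I|=n}\Psi(W_I)\in[-1,1],$$

where $I$ ranges over subsets of $[2n-1]$. Let $f^\pm$ be the positive and negative parts of $f$. For $W\sim\mu^{\otimes(2n-1)}$, define

$$g_\mu^\pm(z):=\mathbb Ef^\pm(z,W),\qquad g_\mu:=g^+_\mu-g^-_\mu,\qquad a_\mu:=g^+_\mu+g^-_\mu.$$

The function $ng_\mu$ is the gradient of $F$. The averaging over subsets is what gives part (iii) below.

**Lemma 1.** *For probabilities $\mu,\mu'$ on $Z$:*

*(i) $|F(\mu')-F(\mu)|\le n\|\mu'-\mu\|$;*

*(ii) $F(\mu')\ge F(\mu)+n(\mu'-\mu)(g_\mu)-2n^2\|\mu'-\mu\|^2$;*

*(iii) $\mu(a_\mu)\le n^{-1/2}$.*

The next lemma is the duality of [5, 9] in our setting.

**Lemma 2.** *For Borel $g:Z\to[-1,1]$,*

$$\sup_{\pi\in\Pi(b)}\pi(g)=\inf_{\lambda>0}\Big\{\lambda b+\int\max_y\,(g-\lambda c)(\zeta,y)\,\nu(d\zeta)\Big\}.$$

Finally, let $D_k$ be the uniform distance between a distribution function on $\mathbb R$ and the empirical distribution function of $k$ independent draws. Integrating the bound $\mathbb P(D_k>t)\le2e^{-2kt^2}$ of Massart [15] gives

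$$\mathbb ED_k\le2/\sqrt k.\tag{3}$$

Inequality (3) also holds for sampling without replacement from a finite population. Indeed, passing to sampling without replacement cannot increase the expectation of a convex function of the empirical distribution (Hoeffding [11, Section 6]).

## 3. Approximation by Robust Programs

For $\tau\in[0,1]$, define

$$\rho:=\frac{n\log K}{\sqrt N},\qquad \Delta(\tau):=\min\Big\{1,\ n^{1/4}\rho+\min\big(n^{1/2}\rho,\ \rho^2/\tau\big)\Big\},\tag{4}$$

with $\rho^2/0=\infty$. We show that $\Delta(\tau)$ is, up to logarithms, the largest possible value of $v_N(b)-v((1+\tau)b)$.

### 3.1. Upper Bound

We begin with the easy direction, a version of which appears in [4].

**Proposition 1.** $v(b)\le v_N(b)+4n/\sqrt N$.

*Proof.* We may assume $n\le\sqrt N$. Draw $N$ independent points from $\pi\in\Pi(b)$, with empirical distribution $\hat\pi$. Since $n$ uniform indices are distinct with probability at least $1-n^2/(2N)$, we have $\mathbb EF(\hat\pi)\ge F(\pi)-n^2/(2N)$.

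Let $D=\sup_t|\hat\pi(c>t)-\pi(c>t)|$, and assign zero-cost actions to the $\lceil ND\rceil$ most expensive points. For every $t\ge0$, the fraction of costs above $t$ is now at most $\pi(c>t)$, so the average cost is at most $b$. By Lemma 1(i) and (3), the change loses at most $3n/\sqrt N$ in expectation. □

For the other direction, fix $\eta,\tau\in[0,1]$. For $\lambda>0$ and $t\in[0,1]$, put $\varphi_\lambda:=\min(\lambda c,3)$ and

$$H^t_{\mu,\lambda}(\zeta):=\max_y\big\{g_\mu-\varphi_\lambda-t(\eta a_\mu+\tau\varphi_\lambda)\big\}(\zeta,y).\tag{5}$$

Since $|g_\mu|\le1$ and some action is free, $H^0_{\mu,\lambda}=\max_y(g_\mu-\lambda c)$. For $k\le N$, define

$$\Gamma_k(\zeta_1,\dots,\zeta_k):=\sup_{\mu,\lambda}\Big\{\frac1k\sum_{i\le k}H^1_{\mu,\lambda}(\zeta_i)-\nu(H^0_{\mu,\lambda})\Big\}.\tag{6}$$

The supremum is over $\lambda>0$ and all

$$\mu=\frac1N\sum_{i\le k}\delta_{(\zeta_i,y_i)}+\Big(1-\frac kN\Big)\pi,\qquad y\in[K]^k,\ \pi\in\Pi.$$

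The expression is continuous in $(\pi,\lambda)$, and $\Pi$ is separable in total variation, so $\Gamma_k$ is measurable. We write $\mathbb E\Gamma_k$ for its mean under $\nu^{\otimes k}$.

The next argument exchanges data points for distributions. It is related to the hybrid argument of [10] and the random-order greedy method of [16]. Here we begin at the sample optimum and move toward the population, which avoids enumerating the assignments of a seed set.

**Proposition 2 (Exchange inequality).** *For all $\eta,\tau\in[0,1]$,*

$$v_N(b)\le v((1+\tau)b)+\frac nN\sum_{k=1}^N\mathbb E\Gamma_k+\eta\sqrt n\,(1+\log N)+\frac{25n}{\sqrt N}+\frac{2n^2}N.$$

*Proof.* Put $b'=(1+\tau)b$. Fix the data and an optimal solution $z_i=(\zeta_i,y_i)$ of the robust program. Delete the indices in a uniformly random order, independent of the data. Let $R_k$ be the set of indices left when $k$ remain, and let $P_k=k^{-1}\sum_{i\in R_k}\delta_{z_i}$.

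We choose $\pi_N,\dots,\pi_1\in\Pi(b')$ successively and set

$$\mu_k:=\frac kNP_k+\frac1N\sum_{j>k}\pi_j.$$

Thus $F(\mu_N)=\hat v_N(b)$ and $\mu_0=N^{-1}\sum_j\pi_j\in\Pi(b')$. Given $\mu_k$, and before the next deletion, Lemma 2 provides $\pi_k\in\Pi(b')$ and $\lambda>0$ with

$$\pi_k(g_{\mu_k})\ge\lambda b'+\nu(H^0_{\mu_k,\lambda})-1/N.\tag{7}$$

On the other hand, (5) gives

$$P_k(g_{\mu_k})\le\frac1k\sum_{i\in R_k}H^1_{\mu_k,\lambda}(\zeta_i)+\eta P_k(a_{\mu_k})+(1+\tau)P_k(\varphi_\lambda).\tag{8}$$

Because $\mu_k\ge(k/N)P_k$, Lemma 1(iii) yields $P_k(a_{\mu_k})\le N/(k\sqrt n)$. Let $D_k$ be the uniform distance between the distribution functions of $c$ under $P_k$ and $P_N$. As $\varphi_\lambda$ is a nondecreasing function of $c$ with values in $[0,3]$,

$$P_k(\varphi_\lambda)\le P_N(\varphi_\lambda)+3D_k\le\lambda b+3D_k.$$

Subtracting (7) from (8) cancels $\lambda b'$ and leaves

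$$(P_k-\pi_k)(g_{\mu_k})\le\Gamma_k\big((\zeta_i)_{i\in R_k}\big)+\frac{\eta N}{k\sqrt n}+6D_k+\frac1N.\tag{9}$$

The next deleted index $i$ is uniform in $R_k$, and $\mu_{k-1}-\mu_k=(\pi_k-\delta_{z_i})/N$. By Lemma 1(ii), the conditional mean of $F(\mu_k)-F(\mu_{k-1})$ is at most $n/N$ times the right side of (9), plus $2n^2/N^2$.

Sum over $k$, average over the finitely many orders, and use $F(\mu_0)\le v(b')$. Then average over the data. Since $R_k$ is independent of the data, $(\zeta_i)_{i\in R_k}$ has law $\nu^{\otimes k}$. Inequality (3) finishes the proof. □

**Lemma 3.** *If $\kappa:=\min(\eta,\tau)>0$, then*

$$\mathbb E\Gamma_k\le\frac{Cn\log^2K\,\log^3(2k)}{\kappa k}.$$

**Theorem 1 (Robust-program approximation).** *For every instance and every $\tau\in[0,1]$,*

$$v(b)-\frac{4n}{\sqrt N}\ \le\ v_N(b)\ \le\ v((1+\tau)b)+C(\log N)^4\,\Delta(\tau).$$

*In particular,*

$$|v_N(b)-v(b)|\le C(\log N)^4\,\frac{n^{3/2}\log K}{\sqrt N}.$$

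**Remark 1 (Hard constraints).** If $c$ takes values in $\{0,\infty\}$, then $v(2b)=v(b)$. Taking $\tau=1$ improves $n^{3/2}$ to $n^{5/4}$ without enlarging the ambiguity set.

**Remark 2 (A single data set).** Changing one observation changes $\hat v_N(b)$ by at most $n/N$, because the new point can receive a free action. By the bounded differences inequality,

$$|\hat v_N(b)-v_N(b)|\le n\sqrt{\log(2/\alpha)/(2N)}$$

with probability at least $1-\alpha$. Replacing $\alpha$ by $\alpha/|X|$ makes this uniform over a finite decision set $X$.

*Proof of Theorem 1.* The lower bound is Proposition 1. For the upper bound we may assume $\rho<1$. Apply Proposition 2 and Lemma 3 with

$$\eta=\rho/n^{1/4},\qquad \tau'=\max(\tau,\rho/\sqrt n).$$

Using $1/\kappa\le1/\eta+1/\tau'$, we obtain

$$v_N(b)\le v((1+\tau')b)+C(\log N)^4\big(n^{1/4}\rho+\rho^2/\tau'\big).$$

Here $\rho^2/\tau'=\min(\sqrt n\rho,\rho^2/\tau)$, which proves the claim if $\tau'=\tau$.

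Otherwise, let $\pi_0\in\Pi$ have zero cost. For $\pi\in\Pi((1+\tau')b)$, the mixture $(\pi+\tau'\pi_0)/(1+\tau')$ belongs to $\Pi(b)$. Lemma 1(i) then gives $v((1+\tau')b)\le v(b)+n\tau'$, and in this case $n\tau'=\rho^2/\tau'$. □

### 3.2. Lower Bound

We strengthen Example 1 by letting each index carry an $\ell\times\ell$ binary matrix in place of one bit. Each draw reports one row of the matrix and its product with a random vector. This is the familiar random-vector check for matrix identities. Verifying about $\ell^2$ bits with two messages of length $\ell$ is also the principle behind the birthday repetition of Aaronson et al. [1].

Fix integers $B\ge n\ge2$ and $\ell\ge1$. A point is $\zeta=(q,s)$, where

$$q=(j,i,t,\sigma)\in[B]\times[\ell]\times[\ell]\times\mathbb F_2^\ell,\qquad s\in\mathbb F_2.$$

We call $j$ its block and take $\nu$ uniform. An action is a pair $(u,w)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$, so there are $4^\ell$ actions.

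An ordered pair $z,z'\in Z$ *conflicts* if $j=j'$ and $\langle u,\sigma'\rangle\ne w'_i$. The *bias* of a distribution $\mu$ on $Z$ is

$$\beta(\mu):=\mu(u_t=s)-1/2.$$

Given binary matrices $A=(A_1,\dots,A_B)$, the *$A$-action* takes $u$ to be row $i$ of $A_j$ and $w=A_j\sigma$. Points using $A$-actions never conflict.

For a sample of size $N$, let $\hat A_j(i,t)$ be the majority value of $s$ among the points with indices $(j,i,t)$. Break ties, including empty cells, by independent fair coins. Let $\hat\beta\ge0$ be the bias of the empirical distribution under the $\hat A$-actions, and put

$$\beta_0:=\tfrac18\min\big(1,\sqrt{B\ell^2/N}\big).$$

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ such that:*

*(i) if $\pi\in\Pi$ and $\beta(\pi)\ge0$, then $n$ independent draws from $\pi$ contain a conflict with probability at least $c_0\min(1,n^2\beta(\pi)/B)$;*

*(ii) $\mathbb P(\hat\beta<\beta_0)\le\exp(-\min(N,B\ell^2)/32)$.*

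**Theorem 2 (Sharpness).** *There are absolute constants $c_1,C_1>0$ such that, for all $n\ge2$, $K\ge4$, $N\ge C_1n$ and $\tau\in[0,1]$, some instance with finite $\Xi$ satisfies*

$$v_N(b)\ge v((1+\tau)b)+c_1\Delta(\tau).$$

*Proof.* Take $\ell=\lfloor\log_4K\rfloor$, duplicating actions if necessary. We write $\gtrsim$ for inequality up to an absolute constant. We give one instance for each term in (4).

*Case 1. The term $n^{1/4}\rho$.* Take $c=0$ and $B=\lceil n^{3/2}\rceil$. Let

$$h(\beta)=\mathbb P\{\mathrm{Bin}(n,\tfrac12+\beta)>n/2\}.$$

Its derivative is $n\,\mathbb P\{\mathrm{Bin}(n-1,\frac12+\beta)=\lfloor n/2\rfloor\}$. By Stirling's formula, this is at most $C\sqrt n$ on $[0,\frac12]$ and at least $\sqrt n/C$ on $[0,1/(4\sqrt n)]$. Hence, for an absolute $C_2\ge1$,

$$C_2^{-1}\min(1,\sqrt n\beta)\le h(\beta)-h(0)\le C_2\min(1,\sqrt n\beta),\qquad0\le\beta\le\tfrac12.$$

Put $c_2=c_0/(4C_2)$ and

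$$\Psi=\tfrac12\mathbf 1\{\text{no conflict}\}+c_2\mathbf 1\{u_t=s\text{ in more than half of the draws}\}.$$

Since $B\le2n^{3/2}$, Lemma 4(i) shows that a positive bias loses at least as much in the first term as it gains in the second. Thus $F(\pi)\le\frac12+c_2h(0)$ for every $\pi\in\Pi$.

The $\hat A$-actions achieve $\frac12+c_2h(\hat\beta)$. By Lemma 4(ii), for every $\tau$,

$$v_N(b)-v((1+\tau)b)\gtrsim\min(1,\sqrt n\beta_0)\gtrsim\min(1,n^{1/4}\rho).$$

This proves the theorem when $\tau>\min(1/8,\rho/n^{1/4})$.

*Case 2. The term $\min(\sqrt n\rho,\rho^2/\tau)$.* Suppose $\tau\le\min(1/8,\rho/n^{1/4})$. Choose an integer $C_1\ge8$ such that $4Be^{-B/32}\le c_0/2$ for all $B\ge C_1$. Set

$$B=\max\big(C_1n,\lceil64\tau^2N/\ell^2\rceil\big),\qquad c=\mathbf 1\{u_t\ne s\},\qquad b=\tfrac12-\beta_0,$$

and let $\Psi=\mathbf 1\{\text{no conflict}\}$. Then $B\le N$, $B\le Cn^{3/2}$, $\beta_0\ge\tau$ and $N\beta_0\ge1$.

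Every $\pi\in\Pi((1+\tau)b)$ has bias at least $\beta_0-\tau/2\ge\beta_0/2$. Therefore

$$v((1+\tau)b)\le1-c_0G,\qquad G:=\min\big(1,n^2\beta_0/(2B)\big).$$

If $\hat\beta\ge\beta_0$, the $\hat A$-actions are feasible and have value $1$. Otherwise, feasibility is restored by changing at most $\lceil N\beta_0\rceil\le2N\beta_0$ actions. This loses at most $\min(1,2n\beta_0)\le4BG$. Lemma 4(ii) now gives

$$v_N(b)\ge1-4Be^{-B/32}G\ge1-c_0G/2,$$

so the gap is at least $c_0G/2$. Finally,

$$\frac{n^2\beta_0}{B}=\frac{n^2}8\min\Big(\frac1B,\frac\ell{\sqrt{BN}}\Big).$$

If $B=C_1n$, this gives $G\gtrsim\min(1,\sqrt n\rho)$. Otherwise $B\le128\tau^2N/\ell^2$, and $G\gtrsim\min(1,\rho^2/\tau)$. The better of the two instances proves the theorem. □

## 4. Applications

We now return to Wasserstein balls, and then turn to statistical procedures and constraint satisfaction.

### 4.1. Wasserstein Balls on Compact Spaces

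**Corollary 1.** *Let $p\in[1,\infty)$ and $\tau\in[0,1]$, and write $\theta_\tau=(1+\tau)^{1/p}\theta$.*

*(i) Let $\Xi$ be compact and covered by $K$ nonempty closed sets of diameter at most $h$. Let $\Psi$ be continuous and change by at most $\omega$ when each argument moves by at most $h$. Then, for $\theta>0$,*

$$V(\theta)-\omega-\frac{4n}{\sqrt N}\le\mathbb E\hat V_N(\theta)\le V(\theta_\tau)+\omega+C(\log N)^4\Delta(\tau).$$

*(ii) For the parameters of Theorem 2, some finite metric space with $\log|\Xi|\le C\log(nK)$ carries a reference, loss and radius such that*

$$\mathbb E\hat V_N(\theta)\ge V(\theta_\tau)+\tfrac12c_1\Delta(\tau).$$

*Proof.* (i) Let $T(\zeta,y)$ be a Borel choice of a point nearest to $\zeta$ in the $y$th set. Take $c(\zeta,y)=d^p(\zeta,T(\zeta,y))$ and $b=\theta^p$, and compose $\Psi$ with $T$. Every action is a move in $\Xi$ of the same cost. Conversely, any move into the $y$th set can be replaced by action $y$. This does not raise its cost and shifts its endpoint by at most $h$. Thus $v\le V\le v+\omega$ and $\hat v_N\le\hat V_N\le\hat v_N+\omega$ at corresponding radii, and Theorem 1 applies.

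(ii) Let $R>1$ be large. In Case 1, use the space $Z$. Two points are at distance $R$ if their first coordinates differ, and at distance $1$ if only their actions differ. Take any member of $\Pi$ as the reference and $\theta=1$.

In Case 2, use the space of triples $(q,u,w)$. The distance between distinct triples is

$$\begin{cases}R,&q\ne q',\\ 1,&q=q',\ u_t\ne u'_t,\\ 1/R,&\text{otherwise}.\end{cases}\tag{10}$$

Represent $(q,s)$ by $(q,se_t,0)$, where $e_t$ is the $t$th unit vector, and take $\theta^p=b+R^{-p}$.

Both distances are ultrametrics, and every feasible choice of actions is feasible in (2). In any feasible coupling for $V(\theta_\tau)$, the moves of length $R$ have mass at most $CR^{-p}$. Cancel these moves. In Case 2, also cancel mass at most $2R^{-p}$ of the moves of length $1$. The result corresponds to a member of $\Pi((1+\tau)b)$. Hence $V(\theta_\tau)\le v((1+\tau)b)+CnR^{-p}$, and it remains to take $R$ large. □

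**Example 2 (Euclidean uncertainty).** Let $\Xi=[0,1]^s$ and suppose $\omega\le Lh$. With $h=N^{-1/2}$ we have $\log K\le Cs\log(sN)$, and so

$$|\mathbb E\hat V_N(\theta)-V(\theta)|\le\frac{L+Cn^{3/2}s\log(sN)\log^4N}{\sqrt N}.$$

This covers the normalized length of a shortest tour through $n$ demands, without any continuous approximation. By comparison, the Wasserstein distance between $\nu$ and its empirical distribution can be of order $N^{-1/s}$.

### 4.2. Noise in the Data Values

Remark 7 of [9] interprets Wasserstein ambiguity as protection against noisy data. We can now quantify this for an arbitrary statistical procedure.

An oblivious adversary chooses $\pi\in\Pi(b)$ before sampling. An adaptive adversary sees the sample and chooses actions of average cost at most $b$. The procedure observes only the resulting points.

**Corollary 2 (Cost of adaptivity).** *Let $\epsilon\in(0,1/2)$.*

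*(i) Suppose a procedure using $n$ observations fails with probability at most $\alpha$ against every oblivious adversary. Run it on $n$ points resampled uniformly with replacement from $N$ observations. For some*

$$N=\tilde O(n^3\log^2K/\epsilon^2),$$

*it then fails with probability at most $\alpha+\epsilon$ against every adaptive adversary with the same budget. If the original guarantee holds with budget $(1+\tau)b$ for a fixed $\tau>0$, then $N=\tilde O_\tau(n^{5/2}\log^2K/\epsilon^2)$ suffices.*

*(ii) For every $p\in[1,\infty)$, $n\ge200$ and $\ell\ge1$, there are a finite metric space with $\log|\Xi|\le C(\ell+\log n)$, a reference $\nu$, a radius $\theta$ and a family $\{\mu_A\}$ with the following properties.*

- *A test using $Cn$ observations distinguishes the ball $\{\mu:W_p(\mu,\nu)\le\theta\}$ from $\{\mu_A\}$ with error at most $0.01$.*
- *For $200\le N\le n^3\ell^2/64$, an adaptive adversary with radius $\theta$ can perturb $N$ observations from $\nu$ so that their law is within $0.01$, in total variation, of a mixture of the laws $\mu_A^{\otimes N}$.*

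Thus the task in (ii) needs $\Omega(n^3\log^2|\Xi|)$ observations against the adaptive adversary when $\ell\ge\log n$, whatever test is used.

*Proof.* For (i), let $\Psi$ be the conditional probability that the procedure fails, and apply Theorem 1.

For (ii), use the metric (10) with $B=n$, $b=\frac12-\frac1n$ and $\theta^p=b+R^{-p}$. Let $\mu_A$ be the law of $(q,u,w)$ when $q$ is uniform and $(u,w)$ is the $A$-action. Samples from $\mu_A$ never conflict. For large $R$, Lemma 4(i) and the proof of Corollary 1(ii) show that $n$ draws from any member of the ball conflict with probability at least $c_0/2$. A constant number of repetitions gives the test.

In the stated range, $\beta_0\ge1/n$. The $\hat A$-actions are therefore feasible except with probability $e^{-200/32}<0.01$. The adversary uses them when they are feasible and otherwise does nothing.

Conditionally on $q_1,\dots,q_N$, the entries of $\hat A$ are independent fair bits. Hence $\hat A$ is uniform and independent of the $q_i$. The sample produced by the $\hat A$-actions therefore has law exactly $\mathbb E_A\mu_A^{\otimes N}$. □

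### 4.3. Dense Constraint Satisfaction

**Corollary 3.** *For every instance, $|v_N(b)-v(b)|\le C_{n,K}/\sqrt N$, where $C_{n,K}$ depends only on $n$ and $K$.*

*Proof.* Take $\eta=\tau=0$. Inequality (12) in the appendix bounds $k\mathbb E\Gamma_k$ by two terms of the form

$$\mathbb E_\varepsilon\sup_{\mu\le3K\bar\mu,\ \lambda>0}\ \sum_{i\le k}\varepsilon_i\max_y(g_\mu-\varphi_\lambda)(\zeta_i,y).$$

Here $\bar\mu$ is a fixed probability and the $\varepsilon_i$ are independent signs. The maximum is $1$-Lipschitz in the Euclidean norm. Maurer's vector contraction inequality [17] therefore bounds each term by

$$\sqrt2\,\mathbb E_\varepsilon\sup_{\mu,\lambda}\sum_{i,y}\varepsilon_{iy}(g_\mu-\varphi_\lambda)(\zeta_i,y).$$

The contribution of $g_\mu$ to the expectation is at most

$$(3K)^{2n}\int\mathbb E_\varepsilon\Big|\sum_{i,y}\varepsilon_{iy}f((\zeta_i,y),W)\Big|\,\bar\mu^{\otimes(2n-1)}(dW)\le(3K)^{2n}\sqrt{kK}.$$

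For $\varphi_\lambda$, order the pairs $(i,y)$ by decreasing cost and sum by parts. The contribution is at most three times the expected largest absolute partial sum of the signs, which is at most $6\sqrt{kK}$ by Doob's inequality. Thus $\mathbb E\Gamma_k\le C_{n,K}/\sqrt k$, and Propositions 1 and 2 conclude the proof. □

Now let $\nu$ be uniform on a set $\Xi$ of variables with values in $[K]$. Take $c=0$, and let $\Psi$ be the payoff of the constraint on a given $n$-tuple. By independent rounding, $v$ is within $n^2/|\Xi|$ of the optimal total payoff divided by $|\Xi|^n$. The quantity $\hat v_N$ is the normalized optimum on $N$ sampled variables, with repetitions treated as separate copies.

Corollary 3 and Remark 2 show that $O_{n,K}(\epsilon^{-2})$ sampled variables estimate $v$ within $\epsilon$ with probability $0.99$. This includes Max-Cut. The exponent is optimal, as it is already needed to estimate a mean.

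## 5. Conclusions

Robust programs approximate Wasserstein distributionally robust problems even when the objective is not concave in the distribution. Up to logarithms, the number of data points required is cubic in the number of draws, and the exponent falls to $5/2$ after a fixed enlargement of the radius.

Three questions remain. We have not removed the factor $\log^4N$ in general. Our lower bounds are worst-case over metrics, so a particular metric may permit a better rate. Finally, the exponent $5/2$ is proved optimal for the robust program, whereas the exponent $3$ is proved optimal for all procedures. Whether another procedure can make better use of an enlarged radius is left open.

## Appendix A: Technical Lemmas and Proofs

*Proof of Lemma 1.* Part (i) follows by coupling the $n$ draws.

For (ii), differentiate $F((1-t)\mu+t\mu')$. Since $g_\mu(z)=\int\Psi(z,\cdot)\,d\mu^{\otimes(n-1)}-F(\mu)$, the derivative at zero is $n(\mu'-\mu)(g_\mu)$. The second derivative is at most $4n^2\|\mu'-\mu\|^2$ in absolute value.

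For (iii), fix $z_1,\dots,z_{2n}$ and let $I$ be a uniform $n$-subset of $[2n]$. Put $\chi_j=1$ if $j\in I$ and $\chi_j=-1$ otherwise. Then

$$f(z_j,z_{-j})=\mathbb E[(2\Psi(z_I)-1)\chi_j],\qquad \mathbb E\chi_i\chi_j=-\frac1{2n-1}\quad(i\ne j).$$

For suitable signs $s_j$, it follows that

$$\sum_j|f(z_j,z_{-j})|\le\mathbb E\Big|\sum_js_j\chi_j\Big|\le\Big(2n+\frac{2n}{2n-1}\Big)^{1/2}\le2\sqrt n.$$

Integrate against $\mu^{\otimes2n}$ and divide by $2n$. □

*Proof of Lemma 2.* The inequality "$\le$" is immediate. Write $G(b)$ for the left side. It is bounded, concave and nondecreasing on $[0,\infty)$, so it has a supergradient $\lambda_0\ge0$ at $b$.

For $\lambda>\lambda_0$, let $\pi$ select the first maximizer of $g-\lambda c$ at each point. Its cost is at most $2/\lambda$, and $\pi(g)\le G(b)+\lambda_0(\pi(c)-b)$. Hence

$$\lambda b+\pi(g-\lambda c)\le G(b)+(\lambda-\lambda_0)b.$$

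Let $\lambda\downarrow\lambda_0$. □

*Proof of Lemma 3.* We use symmetrization with an offset, as in Liang et al. [13], and localized chaining in the spirit of Srebro et al. [20]. The entropy estimate is a variant of Maurey's sampling method. Steps 1 and 2 do not require $\kappa>0$.

**Step 1. Average over the penalty.** Fix $\zeta_1,\dots,\zeta_{2k}$ and define the probability

$$\bar\mu=\frac13\Big(\nu+\frac1k\sum_{i\le2k}\delta_{\zeta_i}\Big)\otimes\mathrm{Unif}[K].$$

Let $\mathcal R$ consist of the zero array and all arrays

$$r=\Big(\sqrt{g^+_\mu},\sqrt{g^-_\mu},\sqrt{\varphi_\lambda}\Big)(\zeta_i,y),\qquad i\le2k,\ y\in[K],$$

where $\lambda>0$ and $\mu\le3K\bar\mu$ is a probability. Formula (5) at $\zeta_i$ defines a function $H_i^t(r)$ of the array.

As a function of $t$, $H^t_i$ is piecewise linear with derivative $-J_i(t)$, where $J_i(t)\ge0$ is the value of $\eta a_\mu+\tau\varphi_\lambda$ at a maximizing action. Put $\psi(t)=\sin^2(\pi t/2)$ and

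$$\bar H_i=\int_0^1H_i^t\,\psi'(t)\,dt,\qquad M_i=\int_0^1J_i\,\psi(1-\psi)\,dt,\qquad M=\sum_{i\le2k}M_i.$$

Integration by parts gives $H_i^0-\bar H_i=\int J_i(1-\psi)$ and $\bar H_i-H_i^1=\int J_i\psi$. Therefore

$$H_i^1\le\bar H_i-M_i,\qquad H_i^0\ge\bar H_i+M_i.\tag{11}$$

**Step 2. Symmetrize.** In (6), replace $\nu$ by the empirical distribution of an independent sample $\zeta_{k+1},\dots,\zeta_{2k}$ in the term $\nu(H^0_{\mu,\lambda})$. By Jensen's inequality, the expectation cannot decrease.

Next, swap each pair $\zeta_i,\zeta_{k+i}$ according to an independent sign $\varepsilon_i$. This preserves the joint law. After any swaps, every $\mu$ allowed in (6) satisfies $\mu\le3K\bar\mu$. By (11),

$$k\,\mathbb E\Gamma_k\le\sup_{\zeta_1,\dots,\zeta_{2k}}\mathbb E_\varepsilon\sup_{r\in\mathcal R}\big\{\langle\varepsilon,Q(r)\rangle-M(r)\big\},\qquad Q_i:=\bar H_i-\bar H_{k+i}.\tag{12}$$

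**Step 3. Bound the increments.** Suppose $\|r-r'\|_\infty\le\gamma$. Fix $i$ and $t$. Let $S$ and $S'$ be the values of $g^++g^-+\varphi$ for $r$ and $r'$ at their respective maximizing actions.

The coefficients of $g^+,g^-,\varphi$ in (5) have absolute value at most $2$. Evaluating both objectives at the maximizer for $r$ gives

$$H_i^t(r)-H_i^t(r')\le4\sqrt3\,\gamma\sqrt S+6\gamma^2,$$

and the symmetric inequality holds with $S'$. We also have $|H_i^t(r)-H_i^t(r')|\le2(S+S')$. Use the first bound if $\gamma^2\le S+S'$ and the second otherwise. Since $\kappa S\le J_i(t)$, we obtain

$$|H_i^t(r)-H_i^t(r')|\le13\gamma\sqrt{S+S'}\le13\gamma\sqrt{(J_i(t)+J_i'(t))/\kappa},$$

where $J_i'$ refers to $r'$. Now $\psi'=\pi\sqrt{\psi(1-\psi)}$, so Cauchy–Schwarz gives

$$|\bar H_i(r)-\bar H_i(r')|\le13\pi\gamma\sqrt{(M_i(r)+M_i(r'))/\kappa}.$$

Consequently,

$$\|Q(r)-Q(r')\|_2\le C\gamma\sqrt{(M(r)+M(r'))/\kappa}.\tag{13}$$

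**Step 4. Bound the entropy.** Put $\Lambda=n\log K\log(2kK)$. We claim that, for $0<\gamma\le2$, the set $\mathcal R$ can be partitioned into at most $\exp(C\Lambda/\gamma^2)$ cells of sup-norm diameter at most $\gamma$.

For a fixed $\mu$, estimate the $4kK$ numbers $g_\mu^\pm(\zeta_i,y)$ by empirical means over

$$m=\lceil4\gamma^{-2}\log(16kK)\rceil$$

independent copies of $W$. For a $[0,1]$-valued variable with mean $g$ and empirical mean $\hat g$, the relative entropy form of Hoeffding's inequality [11] gives

$$\mathbb P\big(|\sqrt{\hat g}-\sqrt g|>\gamma/2\big)\le2e^{-m\gamma^2/4}.$$

Here we used that the binary relative entropy of $x$ with respect to $g$ is at least $(\sqrt x-\sqrt g)^2$.

Let $E_\mu$ be the event that all the square roots are estimated within $\gamma/2$. It has probability at least $1/2$ when sampling from $\mu$. Since $\mu\le3K\bar\mu$, it has probability at least $\frac12(3K)^{-2nm}$ when sampling from $\bar\mu$.

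If the arrays $\sqrt{g^\pm_\mu}$ and $\sqrt{g^\pm_{\mu'}}$ are more than $\gamma$ apart, then $E_\mu$ and $E_{\mu'}$ are disjoint. A family that is pairwise more than $\gamma$ apart thus has at most $2(3K)^{2nm}$ members.

The $2kK$ coordinates $\sqrt{\varphi_\lambda}$ lie in $[0,\sqrt3]$ and are nondecreasing in $\lambda$. A family of these arrays that is pairwise more than $\gamma$ apart has at most $1+4kK/\gamma$ members. Taking maximal separated families at scale $\gamma/2$ for both groups of coordinates proves the claim.

**Step 5. Chain.** There are finitely many sign vectors, so it suffices to bound (12) with $\mathcal R$ replaced by a finite subset containing zero. Let $\gamma_l=2^{1-l}$, and let $L$ be the least integer with $\gamma_L\le k^{-1/2}$. Take the partitions of Step 4 at these scales, with a single cell at level zero.

In each cell choose a representative minimizing $M$, and let $r_l$ represent the cell containing $r$ at level $l$. We may take $r_0=0$. Then

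$$M(r_l)\le M(r),\qquad\|r_l-r_{l-1}\|_\infty\le3\gamma_l.$$

Let $T_l$ be the maximum of $|\langle\varepsilon,U\rangle|/\|U\|_2$ over the nonzero vectors $U=Q(r_l)-Q(r_{l-1})$, and zero if there are none. There are at most $\exp(C\Lambda/\gamma_l^2)$ such vectors. The sub-Gaussian maximal inequality gives $\mathbb ET_l^2\le C\Lambda/\gamma_l^2$.

Apply (13) to each link. Bound the residual $Q(r)-Q(r_L)$ by (13) and Cauchy–Schwarz. Simultaneously for all $r$,

$$\langle\varepsilon,Q(r)\rangle\le T\sqrt{M(r)/\kappa},\qquad T:=C\Big(1+\sum_{l=1}^L\gamma_lT_l\Big).$$

The inner supremum in (12) is therefore at most $T^2/(4\kappa)$. Finally,

$$\mathbb ET^2\le C(L+1)^2\Lambda\le Cn\log^2K\log^3(2k).\qquad\square$$

*Proof of Lemma 4.* (i) Generate each of the first $n_1=\lfloor n/2\rfloor$ draws as follows. Draw $q$. Draw actions $(u^0,w^0)$ and $(u^1,w^1)$ from the conditional laws of $\pi$ at $(q,0)$ and $(q,1)$. Finally, draw $s$ and use the corresponding action.

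Call the draw *split* if $u^0\ne u^1$. An unsplit draw has $u_t=s$ with conditional probability $1/2$, so the probability of a split is at least $2\beta(\pi)$. Let $p_j\le1/B$ be the probability of a split in block $j$, and put

$$m=n_1\sum_jp_j\ge2n\beta(\pi)/3.$$

Let $L$ be the number of blocks containing a split draw, and select one such draw in each. Independently, each of the remaining $n-n_1$ draws has probability $L/(2B)$ of lying in one of these blocks and satisfying $\langle u^0-u^1,\sigma'\rangle=1$ for the selected draw. When this happens, exactly one value of the selected draw's unrevealed bit $s$ causes a conflict in that ordered pair. Hence

$$\mathbb P(\text{conflict})\ge\tfrac12\mathbb E\big[1-e^{-nL/(4B)}\big]\ge\tfrac14\mathbb E\min\big(1,nL/(4B)\big).$$

If $m\le1$, then $\mathbb P(L\ge1)\ge m/2$. If $m>1$, then $\mathbb EL\ge m/2$ because $n_1p_j\le1$. Also $\mathbb EL^2\le m+m^2\le2m^2$, since $L$ is at most the number of split draws. The Paley–Zygmund inequality gives $\mathbb P(L\ge m/4)\ge1/32$. Both cases yield (i).

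(ii) Put $D=B\ell^2$ and $m=N/D$. For each of the $D$ cells $(j,i,t)$, let $S$ be the sum of $(-1)^s$ over its sample points. Then $\hat\beta=(2N)^{-1}\sum_{\text{cells}}|S|$.

We have $\mathbb ES^2=m$ and $\mathbb ES^4\le m+3m^2$. Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\tfrac12\min(m,\sqrt m).$$

Thus $\mathbb E\hat\beta\ge2\beta_0$. Changing one observation changes $\hat\beta$ by at most $1/N$. The bounded differences inequality gives

$$\mathbb P(\hat\beta<\beta_0)\le e^{-2N\beta_0^2}=e^{-\min(N,D)/32}.\qquad\square$$

## References

[1] Aaronson S, Impagliazzo R, Moshkovitz D (2014) AM with multiple Merlins. *Proc. CCC*.

[2] Alon N, Fernandez de la Vega W, Kannan R, Karpinski M (2003) Random sampling and approximation of MAX-CSPs. *J. Comput. System Sci.* 67.

[3] Blanc G, Lange J, Malik A, Tan LY (2022) On the power of adaptivity in statistical adversaries. *Proc. COLT*.

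[4] Blanc G, Valiant G (2025) Adaptive and oblivious statistical adversaries are equivalent. *Proc. STOC*.

[5] Blanchet J, Murthy K (2019) Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44.

[6] Canonne C, Hopkins SB, Li J, Liu A, Narayanan S (2023) The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. *Proc. FOCS*.

[7] Carlsson JG, Behroozi M, Mihic K (2018) Wasserstein distance and the distributionally robust TSP. *Oper. Res.* 66.

[8] Chen G, Fattahi S, Shafiee S (2026) Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075.

[9] Gao R, Kleywegt AJ (2016) Distributionally robust stochastic optimization with Wasserstein distance. arXiv:1604.02199. Numbering refers to the first version.

[10] Goldreich O, Goldwasser S, Ron D (1998) Property testing and its connection to learning and approximation. *J. ACM* 45.

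[11] Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

[12] Kharitenko A, Fochesato M, Tsiamis A, Schmid N, Lygeros J (2025) Distributionally robust optimization over Wasserstein balls with i.i.d. structure. Preprint.

[13] Liang T, Rakhlin A, Sridharan K (2015) Learning with square loss: Localization through offset Rademacher complexity. *Proc. COLT*.

[14] Liu H, Liu S (2026) Traveling salesman tardiness. arXiv:2607.05730.

[15] Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

[16] Mathieu C, Schudy W (2008) Yet another algorithm for dense max cut: Go greedy. *Proc. SODA*.

[17] Maurer A (2016) A vector-contraction inequality for Rademacher complexities. *Proc. ALT*.

[18] Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Math. Program.* 171.

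[19] Rudelson M, Vershynin R (2007) Sampling from large matrices: An approach through geometric functional analysis. *J. ACM* 54.

[20] Srebro N, Sridharan K, Tewari A (2010) Smoothness, low noise and fast rates. *Proc. NIPS*.
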